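# Sharp step size conditions for three-term PRP algorithms without line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Yang and Zhang (*Numer. Algorithms*, 2022) asserted that the three-term Polak-Ribière-Polyak (MPRP) method with unit steps drives the gradient to zero even if the gradient is not Lipschitz continuous. The assertion is false. We determine how much of it can be recovered when the step sizes $\alpha_k$ are prescribed in advance. (i) For every $\nu\in(0,1)$ and every positive step sequence, there is a coercive function with bounded $\nu$-Hölder gradient on which the function values tend to infinity and the gradients do not tend to zero. (ii) Steps with $\alpha_k\to0$ and $\sum\alpha_k=\infty$ give convergence on all lower bounded functions with Lipschitz gradient if and only if $\sum2^{-k}\log(1/\alpha_k)=\infty$. In particular, $\alpha_k=1/(k+1)$ fails on a strongly convex quadratic. (iii) For $0\le\rho\le L$, a constant step $\alpha$ gives convergence on all $\rho$-weakly convex functions with $L$-Lipschitz gradient and bounded level sets if and only if $\alpha(L+\rho)\le1$. Thus the exact bound for general nonconvex functions is $1/(2L)$. All counterexamples have two variables, and in (ii) and (iii) the gradients grow doubly exponentially.

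**Keywords** Conjugate gradient · Three-term PRP method · Prescribed step sizes · Hölder continuous gradient · Counterexample

**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

with $f$ of class $C^1$, and iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots\tag{1.2}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak (PRP) method [8, 9] starts from $d_0=-g_0$ and uses

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}d_k.\tag{1.3}$$

This need not be a descent direction. The three-term direction

$$d_{k+1}=-g_{k+1}+\tau_k\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{\|g_k\|^2}\tag{1.4}$$

satisfies $g_k^Td_k=-\|g_k\|^2$ for arbitrary step sizes.

The choice $\tau_k=1$ is the MPRP method of Zhang, Zhou and Li [14]. They proved its global convergence for Lipschitz gradients under an Armijo-type line search. Li and Zhou [7] treated the standard Armijo search.

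The choice $\tau_k=\alpha_k$ is the adaptive formula of Yuan, Yang and Zhang [13]. With a weak Wolfe-Powell search, they obtained $\liminf\|g_k\|=0$ without Lipschitz continuity of the gradient. Li, Ni and Zhang [6] removed this hypothesis for another PRP variant, also with a line search. Theorem 2 of [13] goes further: it claims $\|g_k\|\to0$ for $\alpha_k\equiv1$, with neither a line search nor a Lipschitz condition.

The classical results without line search do assume an $L$-Lipschitz gradient. Sun and Zhang [11] compute $\alpha_k$ from $g_k$ and $d_k$ by a formula. The result closest to ours is the convergence of (1.3) with constant steps below $1/(4L)$; see Dai [3]. Our convergence proofs adapt its idea of bounding $\|d_k\|/\|g_k\|$ through a quadratic recursion.

On the negative side, Powell [10] showed that (1.3) can fail with exact line searches. Diao [5] recently gave planar counterexamples for a class of conjugate direction methods under arbitrary strong Wolfe constants. We borrow from this tradition the strategy of designing an orbit and then fitting a function to it. We also use smooth convex interpolation [1, 12], which Das Gupta et al. [4] applied to conjugate gradient methods with exact line search.

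The claim in [13] suggests a question: which prescribed step sizes make (1.4) converge, and can any of them do without Lipschitz continuity? We prove the following.

- For Hölder gradients of any exponent below one, no prescribed step sequence guarantees $\|g_k\|\to0$, whether $\tau_k=1$ or $\tau_k=\alpha_k$ (Theorem 1).
- For either choice of $\tau_k$, vanishing nonsummable steps work on all lower bounded functions with Lipschitz gradient exactly when $\sum2^{-k}\log(1/\alpha_k)=\infty$ (Theorem 2).
- For $\tau_k=1$ and $0\le\rho\le L$, a constant step works on all $\rho$-weakly convex functions with $L$-Lipschitz gradient and bounded level sets exactly when $\alpha\le1/(L+\rho)$ (Theorem 3).

The counterexamples are the main contribution. We know of no published necessary and sufficient step size conditions for (1.4).

Section 2 states the algorithm and its basic identities. Sections 3, 4 and 5 prove the three theorems in order.

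## 2 Motivation and algorithm

Algorithm 2 of [13] uses (1.4) with $\alpha_k=\tau_k=1$. If a new function value fails a decrease test, the stored value is overwritten by a smaller number. This changes neither the iterates nor the gradients.

In one dimension the fraction in (1.4) vanishes. Hence $f(x)=x^2$ gives $x_k=(-1)^kx_0$, which contradicts [13, Theorem 2]. The gap in that proof is that the overwritten values need not be bounded below. The line search result [13, Theorem 1] is not affected.

In this example the step is too long even for steepest descent. To see whether shorter steps help, we allow any prescribed sequence.

**Algorithm P: three-term PRP with prescribed steps**

- Step 0: Choose $x_0$ and positive numbers $\alpha_0,\alpha_1,\dots$. Take either $\tau_k=1$ for all $k$ or $\tau_k=\alpha_k$ for all $k$. Put $d_0=-g_0$ and $k=0$.
- Step 1: If $g_k=0$, stop.
- Step 2: Compute $x_{k+1}$ by (1.2) and $d_{k+1}$ by (1.4).
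- Step 3: Increase $k$ by one and return to Step 1.

We say that the algorithm *converges* if it stops or $g_k\to0$. It *explodes* if $\|g_k\|\ge\exp(c2^k)$ for some $c>0$ and all large $k$.

**Assumption (I)** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f+\frac\rho2\|\cdot\|^2$ is convex, where $L>0$ and $0\le\rho\le L$.

The second condition is $\rho$-weak convexity. It is ordinary convexity for $\rho=0$, and it follows from the first condition for $\rho=L$.

We use the standard cocoercivity inequality in the following form. If $F$ is convex with $M$-Lipschitz gradient, then

$$\|\nabla F(x)-\nabla F(x')-\tfrac M2(x-x')\|\le\tfrac M2\|x-x'\|.\tag{2.1}$$

Put $T_k=\|d_k+g_k\|/\|g_k\|$, so that $T_0=0$. Since $d_k+g_k$ is orthogonal to $g_k$, we have $\|d_k\|^2=(1+T_k^2)\|g_k\|^2$.

**Lemma 1** *Under Assumption (I), as long as the algorithm has not stopped,*

$$T_{k+1}\le\tfrac{L+\rho}2\,\tau_k\alpha_k(1+T_k^2),\tag{2.2}$$

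$$f(x_{k+1})\le f(x_k)-\alpha_k\Big(1-\tfrac{L\alpha_k}2(1+T_k^2)\Big)\|g_k\|^2.\tag{2.3}$$

*Proof* Let $y^\perp$ be the component of $y_k$ orthogonal to $d_k$. Applying (2.1) to $f+\frac\rho2\|\cdot\|^2$ gives $\|y^\perp\|\le\frac{L+\rho}2\alpha_k\|d_k\|$. The numerator in (1.4) is unchanged when $y_k$ is replaced by $y^\perp$. By Bessel's inequality its norm is at most $\|g_{k+1}\|\|d_k\|\|y^\perp\|$. This gives (2.2). Inequality (2.3) is the usual descent lemma. □

In the examples we identify $\mathbb R^2$ with $\mathbb C$, so that $a^Tb=\operatorname{Re}(a\bar b)$ and $\|a\|=|a|$.

**Lemma 2** *In the plane, $d_k=-(1+it_k)g_k$, where $t_k$ is real, $|t_k|=T_k$, and*

$$t_0=0,\qquad t_{k+1}=\tau_k\operatorname{Im}(\bar d_ky_k)/|g_k|^2.\tag{2.4}$$

*If $\alpha_k=\tau_k=1$ and $y_k=\lambda_kd_k$ with $\lambda_k\in\mathbb C$, then*

$$t_{k+1}=(1+t_k^2)\operatorname{Im}\lambda_k,\qquad d_{k+1}=(1+it_{k+1})\Big(\frac1{1+it_k}-\lambda_k\Big)d_k.\tag{2.5}$$

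*Proof* Expansion in coordinates gives $(g^Ty)d-(g^Td)y=-i\operatorname{Im}(\bar dy)\,g$, which proves (2.4). For (2.5), use $g_{k+1}=g_k+\lambda_kd_k$ and $g_k=-d_k/(1+it_k)$. □

Finally, fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one near the origin and is supported in $\{|x|<1/2\}$. The *bump* with centre $z$, slope $v$ and scale $R$ is

$$\psi(x)=\chi\big((x-z)/R\big)\,v^T(x-z).$$

For a constant $K\ge1$ depending only on $\chi$,

$$\nabla\psi(z)=v,\qquad|\nabla\psi|\le K|v|,\qquad\|\nabla^2\psi\|\le K|v|/R.\tag{2.6}$$

## 3 Failure without gradient Lipschitz continuity

**Theorem 1** *Let $\nu\in(0,1)$, let $\{\alpha_k\}$ be any positive sequence, and take either choice of $\tau_k$. There is a coercive $f\in C^\infty(\mathbb R^2)$, with bounded and globally $\nu$-Hölder gradient, such that Algorithm P started at $x_0=0$ satisfies*

$$f(x_k)\to\infty,\qquad\|g_k\|=1\ \text{ for infinitely many }k.$$

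*Proof* **The orbit.** Given positive numbers $\gamma_k$, put $g_0=\gamma_0$ and

$$g_{k+1}=-i\operatorname{sgn}(t_k)\,\gamma_{k+1}\,d_k/|d_k|,\qquad\operatorname{sgn}0=1,$$

and generate $x_k,d_k$ by (1.2) and (1.4). Since $\operatorname{Im}(\bar d_kg_k)=t_k\gamma_k^2$, formula (2.4) gives

$$T_{k+1}=\tau_k\Big(\frac{\gamma_{k+1}}{\gamma_k}\sqrt{1+T_k^2}+T_k\Big).\tag{3.1}$$

Fix an odd integer $J$ with $1-1/J>\nu$. We choose the $\gamma_k$ in consecutive blocks of $J+1$ indices. In the block starting at $N$, set

$$\gamma_{N+j}=\varepsilon^{1-j/J},\qquad0\le j\le J.$$

Keep the earlier blocks fixed and let $\varepsilon\to0$. Then $x_N$ is fixed and $T_N$ is bounded. Induction in (3.1) gives

$$\sqrt{1+T_{N+j}^2}\asymp\varepsilon^{-j/J},\qquad|s_{N+j}|\asymp\varepsilon^{1-2j/J},\tag{3.2}$$

with constants independent of $\varepsilon$.

Call $s_{N+j}$ *short* if $j<J/2$ and *long* otherwise. Short steps tend to zero, long steps tend to infinity, and the ratio of each step length to the preceding one in the block tends to infinity. Define

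$$R_N=|s_N|/2,\qquad R_{N+j}=\min\{1,|s_{N+j-1}|/2\}\quad(1\le j\le J),\qquad r_k=\max_{l\le k}|x_l|.$$

We fix $\varepsilon$ so small that the following hold.

(a) The short steps of the block have total length at most one, and $|s_{N+j}|\ge3|s_{N+j-1}|$ for $1\le j\le J$.

(b) Each long step $s_k$ of the block satisfies $|x_{k+1}|\ge r_k+10$.

(c) $\gamma_{N+j}\le R_{N+j}^\nu$ for $0\le j\le J$.

Properties (a) and (b) follow from (3.2). For (c) there are three cases. If $j\le1$, then $R_{N+j}\asymp\varepsilon$ and $\gamma_{N+j}\le\varepsilon^{1-1/J}=o(\varepsilon^\nu)$. If $j\ge2$ and $s_{N+j-1}$ is short, then $j\le2(j-1)$ gives $\gamma_{N+j}=O(R_{N+j})=o(R_{N+j}^\nu)$. If $s_{N+j-1}$ is long, then $R_{N+j}=1\ge\gamma_{N+j}$.

**The function.** By (a) and (b), all iterates after a long step $s_k$ have modulus at least $r_k+9$. In particular $|x_k|\to\infty$. If $l<k$ and only short steps lie between $x_l$ and $x_k$, then these steps belong to one block, and (a) gives

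$$|x_k-x_l|\ge|s_{k-1}|/2\ge\max\{R_k,R_l\}.$$

Therefore the bumps $\psi_k$ with centre $x_k$, slope $g_k$ and scale $R_k$ have disjoint, locally finite supports. By (2.6) and (c),

$$|\nabla\psi_k(x)-\nabla\psi_k(x')|\le K\gamma_k\min\{2,|x-x'|/R_k\}\le2K|x-x'|^\nu.$$

So $\sum\psi_k$ is smooth and bounded, and its gradient is bounded and $\nu$-Hölder with constant $4K$.

For each long step $s_k$, translate a fixed smooth monotone step function so that it rises from $0$ to $1$ on $[r_k+2,r_k+3]$. These intervals are disjoint. Let $\phi$ be the sum of the translates. Then $\phi(|x|)$ is smooth, coercive and constant near every iterate, and its gradient is bounded and Lipschitz.

The function $f(x)=\phi(|x|)+\sum\psi_k(x)$ therefore has the stated regularity, and $\nabla f(x_k)=g_k$. Moreover $f(x_k)=\phi(|x_k|)\to\infty$, and $\gamma_k=1$ at the end of each block. □

*Remark 3.1* (1) The orbit has $g_{k+1}^Td_k=0$. Hence the example for $\tau_k=1$ also applies to the classical PRP method (1.3).

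(2) Steepest descent with $\alpha_k=1/(k+1)$ cannot behave in this way. On such a function it satisfies $f(x_{k+1})\le f(x_k)-\alpha_k\|g_k\|^2+C\alpha_k^{1+\nu}$, so its function values stay bounded.

(3) The example has $\liminf\|g_k\|=0$. What it rules out is the full limit asserted in [13, Theorem 2]. The examples below also rule out the weaker conclusion.

## 4 The convergence criterion for vanishing steps

When the gradient is Lipschitz with an unknown constant, it is natural to let the steps tend to zero. The outcome is decided by a series of the form introduced by Brjuno [2] for small divisor problems:

$$\mathcal B=\sum_{k=0}^\infty2^{-k}\log(1/\alpha_k).$$

**Theorem 2** *Suppose that $\alpha_k\to0$ and $\sum\alpha_k=\infty$, and take either choice of $\tau_k$.*

*(i) If $\mathcal B=\infty$, then Algorithm P converges from every starting point, for every $f$ that is bounded below and has a Lipschitz gradient on $\mathbb R^n$.*

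*(ii) Suppose that $\mathcal B<\infty$. Let $Q=\operatorname{diag}(\kappa,1)$ with $\kappa>1$, and let $x_0\in\mathbb R^2$ have two nonzero coordinates. Then Algorithm P explodes on $f(x)=\frac M2x^TQx$ for all sufficiently large $M$.*

*Proof* (i) Suppose that the algorithm does not stop. Choose $k_0$ such that $\alpha_k\le\min\{1,1/(2L)\}$ for $k\ge k_0$. For these $k$, (2.2) with $\rho=L$ gives $T_{k+1}\le L\alpha_k(1+T_k^2)$. If $T_k>1$ for all $k\ge k_0$, then

$$2^{-k-1}\log T_{k+1}\le2^{-k}\log T_k+2^{-k-1}\log(2L\alpha_k).$$

Summation gives $2^{-k}\log T_k\to-\infty$, a contradiction. Thus $T_k\le1$ at some index $k\ge k_0$, and the recursion preserves this bound.

Now (2.3) gives $\sum\alpha_k\|g_k\|^2<\infty$. For large $k$ we also have $\|y_k\|\le\sqrt2L\alpha_k\|g_k\|$, so the differences $\|g_{k+1}\|^2-\|g_k\|^2$ are absolutely summable. Hence $\|g_k\|$ has a limit, which is zero because $\sum\alpha_k=\infty$.

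(ii) For $z=z_1+iz_2$ off the coordinate axes, put

$$E(z)=\left|\log\frac{|z_2|}{\sqrt\kappa\,|z_1|}\right|.$$

This function is invariant under nonzero real scalings and under $z\mapsto iQz$. The number $E_0=E(d_0)$ does not depend on $M$. By compactness of the set of directions with $E(z)\le E_0+1$, there is $c\in(0,1]$ such that all these $z$ satisfy

$$|\operatorname{Im}(\bar z\,Qz)|=(\kappa-1)|z_1z_2|\ge c|z|^2,\qquad E((1+w)z)\le E(z)+|w|/c\tag{4.1}$$

for every complex $w$ with $|w|\le c$. Define

$$a_k=\min\{1,\alpha_k\}^2,\qquad b_k=\sum_{j\ge k}2^{k-j}\log(1/a_j),\qquad Z_k=cMe^{-b_k}\sqrt{1+T_k^2}.$$

The $b_k$ are finite because $\mathcal B<\infty$, and

$$e^{-b_k}\le a_k\le\min\{1,\alpha_k,\tau_k\alpha_k\},\qquad e^{-b_{k+1}}=e^{-2b_k}/a_k^2.\tag{4.2}$$

Take $M$ so large that $3\sum_{k\ge0}Z_0^{-2^k}\le c$. We prove by induction that

$$Z_k\ge Z_0^{2^k},\qquad E(d_k)\le E_0+\frac3c\sum_{j<k}Z_0^{-2^j}.\tag{4.3}$$

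This is clear for $k=0$. If it holds at $k$, then (4.1) applies to $d_k$ and $iQd_k$. Since $y_k=M\alpha_kQd_k$, relations (2.4), (4.1) and (4.2) give

$$T_{k+1}\ge cMa_k(1+T_k^2)\ge Z_k,\qquad Z_{k+1}\ge Z_k^2,\qquad|y_k|\ge Z_k|g_k|.$$

Furthermore,

$$d_{k+1}=-it_{k+1}y_k\Big(1+\frac1{it_{k+1}}\Big)\Big(1+\frac{g_k}{y_k}\Big).$$

Thus $d_{k+1}$ is a nonzero real multiple of $(1+w)\,iQd_k$, where $|w|\le3/Z_k\le c$. The second inequality in (4.1) completes the induction.

Finally, $|g_{k+1}|\ge(Z_k-1)|g_k|$ and $Z_0\ge3$, so (4.3) implies explosion. □

*Remark 4.1* Every rule $\alpha_k=a(k+1)^{-p}$ with $a>0$ and $0<p\le1$ falls under (ii). It therefore fails on quadratics with condition number arbitrarily close to one. An example for (i) is $\alpha_k=1/(k+1)$ for even $k$ and $\alpha_k=\exp(-2^k)$ for odd $k$. Its tiny steps act as restarts.

## 5 The exact bound for constant steps

**Theorem 3** *Let $L>0$, $0\le\rho\le L$, $\alpha_k\equiv\alpha>0$ and $\tau_k\equiv1$.*

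*(i) If $\alpha(L+\rho)\le1$, then Algorithm P converges whenever $f$ satisfies Assumption (I) and $\{x\mid f(x)\le f(x_0)\}$ is bounded.*

*(ii) If $\alpha(L+\rho)>1$, then there are a coercive $f$ on $\mathbb R^2$ satisfying Assumption (I) and a starting point from which Algorithm P explodes. If $\alpha L>1$, then $f$ can be taken strongly convex and piecewise quadratic.*

Step size $\alpha$ for $f$ produces the same iterates as step size one for $\alpha f$. We therefore take $\alpha=1$ throughout this section.

*Proof of Theorem 3(i)* Suppose that the algorithm does not stop. By (2.2), $T_{k+1}\le(1+T_k^2)/2$. Induction gives $T_k\le k/(k+1)$.

If $L<1$, then (2.3) gives $f(x_k)-f(x_{k+1})\ge(1-L)\|g_k\|^2$, so $g_k\to0$.

If $L=1$, then $f$ is convex, and (2.3) gives $f(x_k)-f(x_{k+1})\ge\|g_k\|^2/(2k+2)$. Hence $\liminf\|g_k\|=0$. The iterates are bounded, so a subsequence tends to a minimizer, and $f(x_k)$ decreases to $\min f$. It follows that $\|g_k\|^2\le2(f(x_k)-\min f)\to0$. □

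For part (ii) we treat the cases $L>1$ and $L\le1$ separately.

### 5.1 The case $L>1$

**Lemma 3** *Let $L>1$. For all sufficiently small $\mu>0$, Algorithm P started at $x_0=(1/L,-1)$ explodes on*

$$f(u,v)=\tfrac L2u^2+\tfrac12\min\{v,0\}^2+\tfrac\mu2\max\{v,0\}^2.$$

*Proof* The first step lands on the line $v=0$, with $g_1=1-L$ and $t_1=(L-1)/2$. Thus at $k=1$ the state has the form

$$g_k=U(\sigma+i\omega),\qquad t_k=-\sigma T,\qquad\sigma=\pm1,\quad U>0,\quad0\le\omega<T,$$

with $\sigma=-1$ and $\omega=0$. For any such state,

$$d_k=U\big(-\sigma(1+T\omega)+i(T-\omega)\big),$$

so the step stays in the half-plane $v\ge0$. By (2.4), the next state has $\sigma'=-\sigma$ and

$$U'=(L-1+LT\omega)U,\qquad\omega'=\frac{\omega+\mu(T-\omega)}{L-1+LT\omega},\qquad T'=(L-\mu)\frac{(1+T\omega)(T-\omega)}{1+\omega^2}.\tag{5.1}$$

For $\mu=0$ this gives $\omega_k=0$ and $T_k=L^{k-1}T_1$. Fix $N\ge2$ with $L^{N-1}T_1>2$. By continuity, for small $\mu>0$ we have $0\le\omega_k<T_k$ for $1\le k\le N$, and $(T_N,\omega_N)$ lies in

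$$\mathcal R=\{T\ge2,\ 0<\omega\le3T/8\}.$$

We also require $\mu\le\min\{1,(L-1)/8\}$. On $\mathcal R$,

$$(1+T\omega)(T-\omega)-T(1+\omega^2)=\omega(T^2-1-2T\omega)\ge0.$$

Therefore

$$T'\ge(L-\mu)T>T,\qquad0<\omega'\le\frac1{LT}+\frac{\mu T}{L-1}\le\frac{3T}8.$$

So $\mathcal R$ is invariant, and $T_k$ grows at least geometrically.

Put $\xi=\omega\sqrt{L/\mu}$. By (5.1), $\xi'\le1/\xi+C/T$ and $1/\xi'\le\xi+C/T$, where $C$ depends only on $L$ and $\mu$. Since $\sum_{k\ge N}1/T_k<\infty$, the numbers $\max\{\xi_k,1/\xi_k\}$ are bounded for $k\ge N$. Consequently (5.1) gives $T_{k+1}\ge cT_k^2$ and $U_{k+1}\ge cT_kU_k$ for some $c>0$. As $T_k\to\infty$, the algorithm explodes. □

### 5.2 The case $L\le1<L+\rho$

Here $\rho>0$. Decreasing $\rho$ slightly if necessary, we may assume $\rho<L$. Write

$$L=\tfrac12+2\eta+m,\qquad\rho=\tfrac12+2\eta-m,\qquad0<m<\tfrac12,\quad0<\eta<\tfrac14.$$

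We first build an orbit whose steps shrink while $T_k$ grows exponentially. We then make it explode by a small perturbation of the function. The first stage uses the following result.

**Interpolation theorem** ([1, Theorem 2.4]; see also [12]) *Let $M>0$. Suppose that distinct points $x_j$, vectors $G_j$ and numbers $F_j$ satisfy*

$$F_j-F_l-G_l^T(x_j-x_l)-\tfrac1{2M}\|G_j-G_l\|^2\ge0\quad\text{for all }j,l.\tag{5.2}$$

*Let $F$ be the convex envelope of $\inf_j\{F_j+G_j^T(x-x_j)+\frac M2\|x-x_j\|^2\}$. Then $\nabla F$ exists and is $M$-Lipschitz, $F(x_j)=F_j$, and $\nabla F(x_j)=G_j$.*

**Lemma 4** *There are $\varepsilon>0$ and a function $f_*$ on $\mathbb R^2$ with the following properties. It satisfies Assumption (I) with constants $L-\eta$ and $\rho-\eta$, and $f_*(x)-\frac14|x|^2$ is bounded below. The orbit from $x_0=0$ is infinite and satisfies*

$$T_k=\sinh(\varepsilon k),\qquad|x_{k+1}-x_l|\ge\tfrac12|d_k|\quad(0\le l\le k).\tag{5.3}$$

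*Proof* Below, $C$ denotes constants depending only on $m$, and $\varepsilon\in(0,1/2]$ is small in terms of $m$ and $\eta$.

**The orbit.** Put $x_0=0$, $g_0=-1$ and

$$t_k=(-1)^k\sinh(\varepsilon k),\qquad\lambda_k=\frac{2m+it_{k+1}}{1+t_k^2},\qquad g_{k+1}=g_k+\lambda_kd_k,$$

where $d_k=-(1+it_k)g_k$ and $x_{k+1}=x_k+d_k$. By (2.5), these data obey the algorithm, and $d_{k+1}=\zeta_kd_k$ with

$$\zeta_k=\frac{(1-it_k+ie_k)(1-2m-ie_k)}{1+t_k^2}\ne0,\qquad e_k=t_k+t_{k+1}.$$

Define

$$\lambda(t)=\frac{2m-it}{1+t^2},\qquad\zeta(t)=\frac{1-2m}{1+it}.$$

Since $|e_k|\le2\varepsilon\sqrt{1+t_k^2}$, we have $|\lambda_k-\lambda(t_k)|+|\zeta_k-\zeta(t_k)|\le C\varepsilon$. In particular, $|\zeta_k|\le1-m$ for all $k$. The functions $\lambda(\sinh u)$ and $\zeta(\sinh u)$ have bounded derivatives on $\mathbb R$. Hence, for all $l,p\ge0$,

$$|\lambda_{l+p}-\lambda((-1)^pt_l)|+|\zeta_{l+p}-\zeta((-1)^pt_l)|\le C(p+1)\varepsilon.\tag{5.4}$$

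**The interpolation inequalities.** Put $M=1+2\eta$, $G_k=g_k+(\rho-\eta)x_k$, $F_0=0$ and $F_{k+1}=F_k+\frac12(G_k+G_{k+1})^Td_k$. Let

$$a_k=G_{k+1}-G_k=(\tfrac12+\eta+\lambda_k-m)d_k,\qquad b_k=Md_k-a_k=(\tfrac12+\eta-\lambda_k+m)d_k.\tag{5.5}$$

Fix $l<j$. For two sequences of vectors define the bilinear form

$$[a,b]=\sum_{l\le k<k'<j}a_k^Tb_{k'}+\frac12\sum_{l\le k<j}a_k^Tb_k.$$

Note that $[a,a]=\frac12\big|\sum_{l\le k<j}a_k\big|^2$. Telescoping gives

$$F_j-F_l-G_l^T(x_j-x_l)=[a,d],\qquad F_l-F_j-G_j^T(x_l-x_j)=[d,a].$$

So the two inequalities (5.2) for this pair of indices are equivalent to

$$[a,b]\ge0,\qquad[b,a]\ge0.\tag{5.6}$$

**A comparison sequence.** Put $\hat d_l=d_l$ and $\hat d_{l+p+1}=\zeta((-1)^pt_l)\hat d_{l+p}$. Define $\hat a_{l+p}$ and $\hat b_{l+p}$ by the last expressions in (5.5), with $\hat d_{l+p}$ and $\lambda((-1)^pt_l)$ in place of $d_{l+p}$ and $\lambda_{l+p}$. Write

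$$\hat a=a^0+\eta\hat d,\qquad\hat b=b^0+\eta\hat d,\qquad\text{so that }\ a^0+b^0=\hat d.$$

We claim that $(a^0_k)^Tb^0_{k'}\ge0$ for all $k,k'\ge l$.

Let $t_l=\tan\theta$ with $|\theta|<\pi/2$, and put $\beta=\cos2\theta$ and

$$w=\lambda(t_l)-m=m\beta-\tfrac i2\sin2\theta.$$

For even $p$, the vector $\hat d_{l+p}$ is a positive multiple of $d_l$, and $a^0_{l+p},b^0_{l+p}$ are $(\frac12\pm w)\hat d_{l+p}$. For odd $p$, it is a positive multiple of $e^{-i\theta}d_l$, and $a^0_{l+p},b^0_{l+p}$ are $(\frac12\pm\bar w)\hat d_{l+p}$.

If $k$ and $k'$ have the same parity, the inner product in the claim is therefore a positive multiple of $\frac14-|w|^2\ge0$. Otherwise it is a positive multiple of

$$\operatorname{Re}\big((\tfrac14-w^2)e^{i\theta}\big)=\cos\theta\,\Big(\tfrac12-(\tfrac14+m^2)\beta^2-m\beta(1-\beta)\Big).$$

For $\beta\le0$ the last factor is nonnegative because $m\le1/2$. For $\beta\ge0$ it is at least its value at $m=1/2$, which is $(1-\beta)/2$. The claim follows.

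Each $\hat d_k$ has a nonnegative inner product with $d_l$, so $\big|\sum_{l\le k<j}\hat d_k\big|\ge|d_l|$. Together with the claim, this yields

$$[\hat a,\hat b]=(1+2\eta)[a^0,b^0]+\eta[a^0,a^0]+\eta[b^0,b^0]+\eta^2[\hat d,\hat d]\ge\tfrac{\eta^2}2|d_l|^2.\tag{5.7}$$

The same bound holds for $[\hat b,\hat a]$.

**The comparison error.** Comparing products term by term and using (5.4), we get

$$|d_{l+p}-\hat d_{l+p}|\le Cp^2(1-m)^{p-1}\varepsilon|d_l|.$$

Using (5.4) once more,

$$\sum_{k\ge l}\big(|d_k-\hat d_k|+|a_k-\hat a_k|+|b_k-\hat b_k|\big)\le C\varepsilon|d_l|.$$

For each of these six sequences, the sum of the moduli over $k\ge l$ is at most $C|d_l|$. Hence $[a,b]$ and $[b,a]$ differ from their comparison values by at most $C\varepsilon|d_l|^2$, uniformly in $l$ and $j$. By (5.7), one sufficiently small $\varepsilon$ gives (5.6) for all pairs. It also gives

$$|x_j-x_l|\ge(1-C\varepsilon)|d_l|\ge\tfrac12|d_l|.$$

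Since $|d_k|$ decreases, (5.3) follows.

**The function.** Let $F$ be given by the interpolation theorem, and put $f_*=F-\frac{\rho-\eta}2|\cdot|^2$. Then $\nabla f_*(x_k)=g_k$. By (2.1), $\nabla f_*$ is Lipschitz with constant $m+M/2=L-\eta$.

The data $x_k,G_k,F_k$ are bounded because $\sum|d_k|<\infty$. Thus, for any $M'<M$, the infimum in the interpolation theorem has a convex minorant $\frac{M'}2|x|^2-\text{const}$, and so does $F$. Taking $M'=\rho-\eta+\frac12$ gives the required lower bound on $f_*$. □

**Lemma 5** *There is $\Psi\in C^2(\mathbb R^2)$ with $\|\nabla^2\Psi\|\le\eta$ such that $f_*+\Psi$ is coercive and Algorithm P explodes on it from $x_0=0$.*

*Proof* For a large integer $N$, put $B=128K(N+1)/\eta$ and define

$$c_N=\frac12,\qquad h_k=\frac{\eta c_k}{K2^{k-N+1}},\qquad c_{k+1}=\frac{h_k}{16(k+1)}\qquad(k\ge N).$$

We add bumps $\psi_N,\psi_{N+1},\dots$ one at a time. Before $\psi_k$ is added, the orbit of the current function will have $g_0,\dots,g_k\ne0$ and

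$$|x_{k+1}-x_l|\ge c_k|d_k|\quad(l\le k),\qquad h_kT_k\ge B\,4^{k-N+1}\,2^{2^{k-N}}.\tag{5.8}$$

By (5.3), this holds at $k=N$ once $N$ is large, because $T_N$ grows exponentially in $N$ and $B$ grows linearly.

Assume (5.8). For the current function write $y_k=(p+iq_0)d_k$ with $p,q_0$ real. Let $\psi_k$ have centre $x_{k+1}$, scale $c_k|d_k|$ and slope $i\operatorname{sgn}(q_0)\,\xi d_k$, where $\xi\in[h_k/2,h_k]$ is still to be chosen. It vanishes near $x_0,\dots,x_k$, so it leaves $g_0,\dots,g_k$ and $x_0,\dots,x_{k+1}$ unchanged. By (2.6),

$$\|\nabla^2\psi_k\|\le\eta2^{-(k-N+1)}.\tag{5.9}$$

After the addition, $\lambda_k=p+iq$ with $|q|=|q_0|+\xi$. By (5.9), the new gradient is Lipschitz with constant $L\le1$. Together with (5.8), this gives

$$1/T_k\le h_k/2\le|q|\le1.\tag{5.10}$$

By (2.5),

$$\frac{|d_{k+1}|}{|d_k|}=\sqrt{1+q^2(1+T_k^2)^2}\;\left|\frac1{1+it_k}-p-iq\right|.$$

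The second factor is positive and increases with $\xi$, since $|\operatorname{Im}(1+it_k)^{-1}|<1/T_k\le|q|$. By (5.10), the logarithmic derivative of the first factor with respect to $\xi$ is at least $1/(2|q|)\ge1/2$. Hence $\log|d_{k+1}|$ sweeps out a closed interval of length at least $h_k/4$.

Put $\delta=h_k/(8(k+1))$. The $k+1$ open intervals of radius $\delta$ centred at $\log|x_{k+1}-x_l|$, $l\le k$, cannot cover that closed interval. Choose $\xi$ so that $\log|d_{k+1}|$ avoids them. Then, for $l\le k$,

$$|x_{k+2}-x_l|\ge\big||d_{k+1}|-|x_{k+1}-x_l|\big|\ge(1-e^{-\delta})|d_{k+1}|\ge c_{k+1}|d_{k+1}|.$$

For $l=k+1$ the required bound is trivial.

Next, (2.5) and (5.10) give $T_{k+1}\ge h_kT_k^2/2$. Since $k+1\le(N+1)2^{k-N}$,

$$h_{k+1}T_{k+1}\ge\frac{\eta\,(h_kT_k)^2}{128K(k+1)2^{k-N}}\ge\frac{(h_kT_k)^2}{B\,4^{k-N}}\ge B\,4^{k-N+2}\,2^{2^{k-N+1}}.$$

This proves (5.8) at $k+1$. Moreover,

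$$|g_{k+1}|\ge|q||d_k|-|g_k|\ge(\tfrac12h_kT_k-1)|g_k|\ge2^{2^{k-N}}|g_k|.\tag{5.11}$$

Each bump vanishes near the origin. By (5.9), the series $\Psi=\sum\psi_k$ therefore converges in $C^2$ on compact sets, with $\|\nabla^2\Psi\|\le\eta$ and $|\Psi(x)|\le\frac\eta2|x|^2\le\frac18|x|^2$. So $f_*+\Psi$ is coercive. Later bumps do not alter earlier gradients, so the constructed sequence is the orbit of $f_*+\Psi$. It explodes by (5.11). □

*Proof of Theorem 3(ii)* If $L>1$, use Lemma 3. Otherwise use $f_*+\Psi$, which satisfies Assumption (I) with constants $L$ and $\rho$ by Lemmas 4 and 5. □

*Remark 5.1* (1) Taking $\alpha=1$ and $\rho=L$ gives the corrected form of [13, Theorem 2]. Algorithm 2 of that paper converges on all functions with $L$-Lipschitz gradient and bounded level sets if and only if $L\le1/2$. For steepest descent with unit steps, the corresponding condition is $L<2$.

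(2) A stopping test $\|g_k\|\le\epsilon$ does not remove the failures in Theorems 2 and 3. Replacing $f(x)$ by $R^2f(x/R)$ and $x_0$ by $Rx_0$ preserves $L$ and $\rho$ and multiplies every $g_k$ by $R$. For large $R$ the test is never met.

## 6 Conclusion

With prescribed steps, the three-term PRP direction does not guarantee $\|g_k\|\to0$ once Lipschitz continuity of the gradient is weakened to Hölder continuity. For Lipschitz gradients, vanishing nonsummable steps work on all lower bounded functions exactly when $\sum2^{-k}\log(1/\alpha_k)=\infty$. For the MPRP method under Assumption (I) and bounded level sets, the largest admissible constant step is $1/(L+\rho)$. The identity $g_k^Td_k=-\|g_k\|^2$ holds in all our counterexamples; the failures come from the component of $d_k$ orthogonal to the gradient.

Two questions remain open. One is the exact constant step bound for strongly convex functions with a given condition number. The other is the exact bound for the adaptive choice $\tau_k=\alpha_k\equiv\alpha$ with $\alpha\ne1$, which Theorem 3 does not cover.

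## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274**, 3003–3032 (2018). arXiv:1706.02235
2. Brjuno, A.D.: Analytical form of differential equations. *Trans. Moscow Math. Soc.* **25**, 131–288 (1971)
3. Dai, Y.-H.: Convergence of conjugate gradient methods with constant stepsizes. *Optim. Methods Softw.* **26**, 895–909 (2011)
4. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
5. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
6. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (2022)
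7. Li, L., Zhou, W.: On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search. *ANZIAM J.* **55**, E79–E89 (2014)
8. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3**, 35–43 (1969)
9. Polyak, B.T.: The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* **9**(4), 94–112 (1969)
10. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: *Numerical Analysis*, Lecture Notes in Math. 1066, pp. 122–141. Springer, Berlin (1984)
11. Sun, J., Zhang, J.: Global convergence of conjugate gradient methods without line search. *Ann. Oper. Res.* **103**, 161–173 (2001)
12. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307–345 (2017)
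13. Yuan, G., Yang, H., Zhang, M.: Adaptive three-term PRP algorithms without gradient Lipschitz continuity condition for nonconvex functions. *Numer. Algorithms* **91**, 145–160 (2022)
14. Zhang, L., Zhou, W., Li, D.: A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26**, 629–640 (2006)
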